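# The Vocabulary Threshold for Approximating Tokenization Is $(\log L)^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokenization asks for a vocabulary of $k$ strings that represents a corpus with as few tokens as possible. Lim, Tan, Choo and Lauw proved that this problem is NP-hard, and later work ruled out $n^{1-\varepsilon}$-approximations on corpora of length $n$ when the budget $k$ is respected exactly. In this work, we determine how much extra vocabulary overcomes the hardness. For words of length at most $L$, the answer is a factor of $\log L$, up to powers of $\log\log L$. With $k\log L/(\log\log L)^{13}$ strings, it is NP-hard to come within a factor $L^{1-o(1)}$ of the best $k$-string vocabulary, although the empty vocabulary is already within a factor $L$. With $O(k\log L(\log\log L)^3)$ strings, a deterministic polynomial-time algorithm comes within a factor $O(\log L(\log^*L)^2)$. We also show that $n^{1-\varepsilon}$-hardness over the binary alphabet survives every constant-factor increase of the vocabulary. Our reductions start from Unique Games, whose hardness was recently established.

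## 1 Introduction

A language model reads text through a fixed vocabulary, and its running cost grows with the number of tokens that the text requires. Lim, Tan, Choo and Lauw [LTCL25] formulated vocabulary selection as the problem of minimizing this number, and proved it NP-hard by a reduction from vertex cover.

The vocabulary size, however, is a design choice. If doubling it allowed an efficient algorithm to compete with the best vocabulary of the original size, NP-hardness would be a mild obstacle. We therefore ask how far the vocabulary must grow before the problem becomes approximable.

**Contributions.** We locate this threshold up to lower-order factors, and show that the achievable ratio falls from nearly linear to nearly logarithmic across it.

**C1. Hardness below the threshold.** On words of length at most $L$, it is NP-hard to achieve ratio $L^{1-O(1/\log\log L)}$ with a vocabulary that is $\log L/(\log\log L)^{13}$ times too large (Theorem 1). This holds with unit counts and with every substring available as a token.

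**C2. Hardness over two letters.** For all constants $\beta\ge1$ and $\varepsilon>0$, it is NP-hard to achieve ratio $n^{1-\varepsilon}$ on binary corpora with a vocabulary that is $\beta$ times too large (Theorem 2).

**C3. A matching algorithm.** A vocabulary that is $O(\log L(\log\log L)^3)$ times too large suffices for ratio $O(\log L(\log^*L)^2)$, over any alphabet (Theorem 5).

**Related work.** NP-hardness was proved in [LTCL25] and, concurrently, in [WBP25]. APX-hardness over two letters followed in [KWKP26a]. The closest works are [BHPV26, IMMP26, KWKP26b], each of which proves the case $\beta=1$ of C2. Their reductions rely on a tight budget. For example, $4k/3$ tokens can hold every word of the instances in [BHPV26]. On the algorithmic side, [BHPV26] achieves a factor $O(\sqrt L\log n)$ in both vocabulary size and token count, and [TWS+26] studies linear programming relaxations. Maximizing the number of tokens *saved* is a different approximation problem, which admits constant factors [BXB26].

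Hiding a cyclic counter in a layered graph is an idea from Svensson's hardness proof for destroying long paths by vertex deletion [Sve12]. Word length grows exponentially with the number of layers, so reaching the exponent $1$ of $\log L$ requires a new test that works at very small degree. We also use influence decoding [KKMO07], the zig-zag product [RVW02], and locally consistent parsing [CV86, MSU97].

Our hardness results use the Unique Games Theorem, conjectured in [Kho02] and proved in the preprint [Ope26]. Without that preprint, Theorems 1 and 2 hold under the Unique Games Conjecture. Theorem 5 depends on neither.

**Outline of paper.** Section 2 states the problem. Section 3 proves hardness, Section 4 gives the algorithm, and Section 5 concludes. The appendices prove the supporting statements.

**Notation.** Sets are bold and strings are capitalized. We write $A^e$ for $e$ concatenated copies of $A$. Logarithms are to base $2$, except for $\ln$. Expectations, densities, inner products and norms of functions refer to the uniform distribution.

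## 2 Tokenization with an enlarged vocabulary

We follow the model of [LTCL25]. A corpus is a set $\mathbf W$ of words over an alphabet, each with a positive integer $\mathrm{count}(W)$. Let $\mathbf B$ be the set of single letters, which are free. For a vocabulary $\mathbf S$, let $\mathrm{partition}(W,\mathbf S\cup\mathbf B)$ be the least number of strings from $\mathbf S\cup\mathbf B$ whose concatenation is $W$. Given a candidate set $\mathbf T$, define

$$
\mathrm{cost}(\mathbf S)=\sum_{W\in\mathbf W}\mathrm{count}(W)\cdot\mathrm{partition}(W,\mathbf S\cup\mathbf B),
\qquad
\mathrm{OPT}(k)=\min_{\mathbf S\subseteq\mathbf T,\ |\mathbf S|\le k}\mathrm{cost}(\mathbf S).
$$

Throughout, $\mathbf T$ consists of all substrings of the corpus. We write $L$ for an upper bound on the word length and $n=\sum_W|W|$.

**Problem 1 (Bicriteria tokenization).** Given a corpus and a budget $k\ge1$, find $\mathbf S\subseteq\mathbf T$ with $|\mathbf S|\le\beta k$ and $\mathrm{cost}(\mathbf S)\le\alpha\cdot\mathrm{OPT}(k)$.

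Exact tokenization is the case $\alpha=\beta=1$. The empty vocabulary achieves $\alpha=L$.

**Problem 2 (Gap tokenization).** Given also thresholds $\ell<\ell'$, distinguish YES instances, where $\mathrm{OPT}(k)\le\ell$, from NO instances, where $\mathrm{OPT}(\beta k)\ge\ell'$.

The cost of a vocabulary can be computed by dynamic programming. Hence hardness of Problem 2 implies hardness of Problem 1 for every $\alpha<\ell'/\ell$.

## 3 Tokenization is NP-hard below the threshold

With unit counts, every vocabulary has cost between $|\mathbf W|$ and $L|\mathbf W|$. We show that values near these two extremes are hard to tell apart.

**Theorem 1.** *Fix a sufficiently large $L$, and let $\beta=\log L/(\log\log L)^{13}$ and $\varepsilon=18/\log\log L$. For corpora with unit counts and words of length at most $L$, it is NP-hard to distinguish*

$$
\mathrm{OPT}(k)\le L^{\varepsilon}|\mathbf W|\qquad\text{from}\qquad\mathrm{OPT}(\beta k)\ge L^{1-\varepsilon}|\mathbf W|.
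$$

**Theorem 2.** *Fix $\beta\ge1$ and $0<\varepsilon<1/2$. For binary corpora with unit counts, it is NP-hard to distinguish $\mathrm{OPT}(k)\le n^{\varepsilon}$ from $\mathrm{OPT}(\beta k)\ge n^{1-\varepsilon}$.*

### 3.1 A gap problem on graphs

Let $m$ be a sufficiently large constant and let $N=2^m$. We reduce from the following problem, whose hardness is proved in Appendices A and B.

**Proposition 3.** *There is $\Delta=2^{O(m^8)}$ for which the following is NP-hard. Given a directed multigraph on $\mathbf V$ with all in- and out-degrees equal to $\Delta$, and a permutation $U$ of $\mathbf V$, distinguish these cases.*

- *YES: Some $h:\mathbf V\to\{0,\dots,N-1\}$ takes all values equally often, satisfies $h(Uv)\equiv h(v)+m\pmod N$ for all $v$, and satisfies $h(v')\ge h(v)-1$ on all but an $N^{-2}\Delta^{-N}$ fraction of the arcs $v\to v'$.*
- *NO: For every $\mathbf Z\subseteq\mathbf V$,*

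$$
\Pr_v[\text{both }v\text{ and }Uv\text{ have an out-neighbor in }\mathbf Z]\ge|\mathbf Z|/|\mathbf V|-N^{-2}.
$$

Our words will have length $\Delta^{O(mN)}$ and will tolerate a vocabulary factor $N/(2m^2)$. These match up to lower-order factors because $\log\Delta$ is only polylogarithmic in $N$.

### 3.2 From graphs to words

**Proposition 4.** *Given an instance of Proposition 3 and an integer $b\ge(4\Delta)^m$, one can construct, in time polynomial in $|\mathbf V|$ and $b^N$, a budget $k$ and a unit-count corpus with the following properties. There are $(N+1)|\mathbf V|$ words and equally many letters. The longest word has length between $b^N$ and $b^{N+N/m}$. Moreover,*

$$
\text{YES}\ \Rightarrow\ \mathrm{OPT}(k)\le|\mathbf W|\,b^{4N/m},
\qquad
\text{NO}\ \Rightarrow\ \mathrm{OPT}\Big(\frac{N}{2m^2}\,k\Big)\ge|\mathbf W|\,b^{N-7N/m}.
$$

*Proof.*

**Construction.** For each *level* $j\in\{0,\dots,N\}$ and each $v\in\mathbf V$, we create a letter $@_{j,v}$ and a string $X_j(v)$, called a *block*.

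The block has a list of *children*. For each $i\in\{1,\dots,j\}$ and each walk of length $i$ from $v$, ending at $v'$ say, the list contains $b$ copies of $X_{j-i}(Uv')$. If the list is $Y_1,\dots,Y_c$, then

$$
X_j(v)=@_{j,v}\,Y_1\,@_{j,v}\,Y_2\cdots @_{j,v}\,Y_c\,@_{j,v}.
$$

In particular, $X_0(v)=@_{0,v}$. The corpus consists of all blocks, and $k=2m|\mathbf V|$.

Let $u_j=|X_j(v)|+1$, which does not depend on $v$. Then $u_j=2+b\sum_{i=1}^j\Delta^iu_{j-i}$, and induction gives $u_j\le2(3b\Delta)^j$. Hence

$$
b^N\le|X_N(v)|\le(4\Delta)^Nb^N\le b^{N+N/m}.
$$

A *chain* is a sequence of blocks, each a child of the previous one.

**Observation.** The block occurrences inside a word form a tree. Take an occurrence of a token, and the smallest block occurrence containing it. Children are separated by their parent's letter, so the token contains the letter of this block. Every other letter in the token has a lower level. Thus the block is determined by the token alone, and we say that the token *hits* it.

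Suppose that no block in a chain $Y_0,\dots,Y_r$ is hit by a token of $\mathbf S$. The word $Y_0$ contains at least $b^r$ disjoint occurrences of $Y_r$ whose ancestors are copies of $Y_0,\dots,Y_{r-1}$. A token of $\mathbf S$ covering the first letter of such an occurrence would hit a block of the chain. These letters therefore remain singletons, and

$$
\mathrm{partition}(Y_0,\mathbf S\cup\mathbf B)\ge b^r.\tag{1}
$$

**YES instance of the graph problem to YES instance of tokenization.** Call an arc $v\to v'$ *bad* if $h(v')<h(v)-1$. Call $v$ *unsafe* if some walk of length $N$ from $v$ uses a bad arc.

A random walk of length $N$ from a uniform vertex uses a bad arc with probability at most $N^{-1}\Delta^{-N}$. From an unsafe vertex, it does so with probability at least $\Delta^{-N}$. So at most a $1/N$ fraction of the vertices are unsafe.

Let $\mathbf S$ contain every $X_j(v)$ for which $v$ is unsafe or $h(v)<m$. Then $|\mathbf S|\le(N+1)|\mathbf V|(m+1)/N\le k$.

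Suppose that $X_j(v)$ and its child $X_{j-i}(Uv')$ both lie outside $\mathbf S$. Since $h(Uv')\ge m$, adding $m$ to $h(v')$ does not wrap around. Since $v$ is safe,

$$
h(Uv')=h(v')+m\ge h(v)-i+m.
$$

Along a chain, the values $i$ sum to at most $N$, and $h$ increases by less than $N$. Hence a chain outside $\mathbf S$ has at most $2N/m$ steps.

Tokenize a word by recursively expanding the blocks outside $\mathbf S$. Every visited block occurrence has depth at most $2N/m+1$. It is specified by a set of levels, a sequence of at most $N$ arcs, and one copy index per step. So at most $(2\Delta)^Nb^{2N/m+1}$ occurrences are visited.

Each visited occurrence accounts for at most two tokens: the separator preceding it, and either itself or its last letter. The word thus needs at most $2(2\Delta)^Nb^{2N/m+1}\le b^{4N/m}$ tokens.

**NO instance of the graph problem to NO instance of tokenization.** Let $|\mathbf S|\le Nk/(2m^2)=N|\mathbf V|/m$. If $\gamma_j$ is the fraction of level-$j$ blocks that are hit, then $\sum_j\gamma_j\le N/m$.

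Let $e_j(v)\in\{0,\dots,j\}$ be the largest number of blocks in a chain of unhit blocks that starts at a child of $X_j(v)$. Define

$$
d_j(v)=\begin{cases}e_j(v)&\text{if }X_j(Uv)\text{ is hit},\\ \max\{e_j(v),\,1+e_j(Uv)\}&\text{otherwise.}\end{cases}
$$

For $j\ge1$, the children of $X_j(v)$ are the blocks $X_{j-1}(Uv')$ and the children of $X_{j-1}(v')$, over all arcs $v\to v'$. Therefore

$$
e_j(v)=\max_{v\to v'}d_{j-1}(v').\tag{2}
$$

Apply the NO condition to the sets $\{v:d_{j-1}(v)\ge t\}$ and sum over $t=1,\dots,j$. By (2),

$$
\mathbb E\min\{e_j(v),e_j(Uv)\}\ge\mathbb E\,d_{j-1}-1/N.
$$

The value $d_j(v)$ is at least this minimum, and exceeds it by at least $1$ when $X_j(Uv)$ is unhit. Thus

$$
\mathbb E\,d_j\ge\mathbb E\,d_{j-1}+1-\gamma_j-1/N,\qquad\mathbb E\,d_0=1-\gamma_0.
$$

By (2) and regularity, $\mathbb E\,e_j\ge\mathbb E\,d_{j-1}\ge j-N/m-1$.

Some level $j\ge N-4N/m$ has $\gamma_j\le1/4$. Markov's inequality for $j-e_j$ shows that at least half of the vertices satisfy $e_j(v)\ge j-2N/m-2$. So at least $|\mathbf V|/4$ words begin an unhit chain with at least $N-6N/m-2$ steps. By (1) and $b\ge N^2$,

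$$
\mathrm{cost}(\mathbf S)\ge\tfrac14|\mathbf V|\,b^{N-6N/m-2}\ge|\mathbf W|\,b^{N-7N/m}.\qquad\square
$$

**Example 1.** To illustrate the construction, take two vertices $p,q$, the arcs $p\to q$ and $q\to p$, the identity permutation, and $b=2$. Write $p_j$ for $@_{j,p}$ and $q_j$ for $@_{j,q}$. Then

$$
X_1(q)=q_1\,p_0\,q_1\,p_0\,q_1,\qquad X_2(p)=p_2\,X_1(q)\,p_2\,X_1(q)\,p_2\,p_0\,p_2\,p_0\,p_2.
$$

The token $p_0q_1p_0$ hits $X_1(q)$, and the token $q_1p_2q_1$ hits $X_2(p)$.

### 3.3 Choosing the parameters

*Proof of Theorem 1.* Let $m$ be the largest integer with $2^mm^{10}\le\log L$, and let $b=\lfloor L^{1/(N+N/m)}\rfloor$. For large $L$, we have $\frac12\log\log L\le m\le\log\log L-1$. We also have $\log b\ge m^{10}/2-1\ge m\log(4\Delta)$.

Proposition 4 therefore applies and produces words of length at most $L$. The theorem follows from

$$
\frac N{2m^2}\ge\frac{\log L}{4(m+1)^{12}}\ge\beta,\qquad b^{4N/m}\le L^{4/m},\qquad b^{N-7N/m}\ge2^{-N}L^{1-8/m}\ge L^{1-9/m}.\qquad\square
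$$

*Proof of Theorem 2.* Choose a large $m$ with $N/(2m^2)\ge\beta$ and $9/m\le\varepsilon$. Give the letters of Proposition 4 distinct binary names $z_1\cdots z_w$, where $w=\lceil\log|\mathbf W|\rceil$. As in [BHPV26, KWKP26b], encode each letter by the codeword $110z_10z_20\cdots z_w0$, of length $c=2w+3$. The YES cost grows by a factor of at most $c$.

The pattern $11$ occurs only at the start of a codeword. So the complete codewords inside a binary token spell the same string of letters in every occurrence. If that string is nonempty, let the token hit the block that the string hits.

No token contains the whole codeword of a letter counted in (1), so each such codeword has a token boundary in its interior. Hence (1) still holds, and so does the NO bound.

Take $b=\max\{(4\Delta)^m,c|\mathbf W|\}$. The reduction is polynomial because $N$ is constant, and $b^N\le n\le b^{N+2N/m}$. The YES cost is at most $b^{5N/m}\le n^{5/m}$. The NO cost is at least $b^{N-7N/m}\ge n^{1-9/m}$. $\square$

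## 4 A tokenizer above the threshold

**Theorem 5.** *There is a deterministic polynomial-time algorithm that, given a budget $k$ and any corpus with words of length at most $L$, where $L\ge4$, returns $\mathbf S$ with*

$$
|\mathbf S|=O\big(k\log L\,(\log\log L)^3\big),\qquad\mathrm{cost}(\mathbf S)=O\big(\log L\,(\log^*L)^2\big)\cdot\mathrm{OPT}(k).
$$

*Here $L$ need not be constant.*

**Challenges in matching the lower bound.** Selected tokens may overlap. Cutting each token into pieces of a common hierarchy removes the overlaps, but multiplies the vocabulary by about $\log L$. Generic rounding of a covering program then loses another logarithm. We avoid paying both by rounding whole prefixes and suffixes, grouped by dyadic ranges of levels.

### 4.1 A hierarchy of substrings

We use the following form of deterministic coin tossing [CV86, MSU97]. For every $q$, there are a positive integer $\lambda=O(\log^*q)$ and a polynomial-time rule with two properties.

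- The rule splits any sequence of at least two colors from $\{1,\dots,q\}$, with adjacent colors distinct, into consecutive groups of size between $2$ and $O(1)$.
- Whether a gap with at least $\lambda$ entries on each side is a group boundary depends only on the nearest $\lambda$ colors on each side.

Set $q=L^3$ and $D=\lceil\log L\rceil$. For $j=0,\dots,D$, we partition each word into intervals called *level-$j$ nodes*. The level-$0$ nodes are its letters. A *run* is a maximal sequence of consecutive level-$j$ nodes spelling the same string.

To form level $j+1$, color the distinct strings spelled by level-$j$ nodes, and give each run the color of its repeated string. Discard any word in which two adjacent runs have the same color. In the other words, group the runs by the rule above, and make each group a parent node. A word with just one run becomes one node. Each parent has $O(1)$ runs, and at least two unless it is the whole word. So every remaining word is a single node at level $D$.

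We choose the colors greedily, one string at a time, minimizing the count-weighted number of conflicts with earlier strings. Let $C=\sum_W\mathrm{count}(W)\le\mathrm{OPT}(k)$. Each level discards words of total count at most $CL/q$. Spelling all discarded words with singletons thus costs at most $DCL^2/q\le C$. From now on, we consider only the words that are never discarded.

For an interval $I$, let $n_j(I)$ be the number of level-$j$ nodes inside $I$. Note that $n_j(I)\ge2n_{j+1}(I)$ whenever $n_{j+1}(I)\ge2$. A node is *$c$-deep* in $I$ if at least $c$ nodes of its level lie inside $I$ on each side of it. *Deep* means $\lambda$-deep.

**Lemma 6.** *Let $I$ and $I'$ be occurrences of the same string, identified by translation.*

1. *Every deep node of $I$ is a node of the same level in $I'$.*
2. *For every $j$, we have $|n_j(I)-n_j(I')|\le2\lambda$.*
3. *If a node is deep in $I$ and its parent is not, then its parent in $I'$ is not $2\lambda$-deep in $I'$.*

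*Proof.* We prove by induction on $j$ that a gap with at least $\lambda$ level-$j$ nodes of $I$ on each side is a level-$j$ boundary in $I$ exactly when it is one in $I'$. This is clear for $j=0$.

At level $j+1$, such a gap has at least $2\lambda$ complete level-$j$ runs on each side. Remove the outermost $\lambda$ level-$j$ nodes at both ends of $I$. By induction, the remaining nodes agree with those of $I'$, and they include $\lambda$ runs on each side of the gap. They determine whether the gap separates two runs and, if so, all colors inspected by the rule. This completes the induction.

Parts 1 and 2 follow. Part 1 also shows that a $2\lambda$-deep node of $I'$ is a deep node of $I$, which gives part 3. $\square$

Fix a *reference occurrence* of each substring $T$. A *top node* of an interval is a deep node whose parent is not deep. Let $\mathbf{Top}_j(T)$ be the set of strings spelled by level-$j$ top nodes, over all occurrences of $T$.

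At each level, at most $4\lambda+2$ nodes meet the reference occurrence without being $2\lambda$-deep in it. Each has $O(1)$ runs, so Lemma 6 gives

$$
|\mathbf{Top}_j(T)|=O(\lambda).\tag{3}
$$

### 4.2 A linear program

The program has variables $x_T$ and $y_T$ for every substring $T$. The $x$-variables model the vocabulary, and the $y$-variables select extra strings for spelling long runs.

For a node $\nu$, let $\mathrm{cov}(\nu)$ be the sum of $x_T$ over all $T$ having an occurrence in which $\nu$ is deep. For a run $\rho$ of $e=e_\rho$ copies of $A$ with parent $\nu$, let $\mathrm{cov}(\rho)=\mathrm{cov}(\nu)+y_{A^e}$. Over nonnegative variables, we minimize

$$
\sum_W\mathrm{count}(W)\Bigg(\sum_{\nu\text{ in }W}z_\nu+\sum_{\rho\text{ in }W}\Big(z_{\rho,0}\log e_\rho+\sum_{1\le i\le\log e_\rho}z_{\rho,i}\,\frac{e_\rho}{2^i}\Big)\Bigg)
$$

under the following constraints, where $c_0$ is a large absolute constant:

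- $\sum_Tx_T\le k$ and $\sum_Ty_T\le c_0\lambda^2Dk$;
- $z_\nu+\mathrm{cov}(\nu)\ge1$ for every node $\nu$;
- $z_{\rho,0}+\mathrm{cov}(\rho)\ge1$ for every run $\rho$;
- $z_{\rho,i}+\mathrm{cov}(\rho)+y_{A^{2^i}}\ge1$ for every run $\rho$ of copies of $A$ and every $1\le i\le\log e_\rho$.

**Lemma 7.** *The optimum of this program is $O(\lambda^2D)\cdot\mathrm{OPT}(k)$.*

The proof is in Appendix C.

### 4.3 A polynomial-time rounding algorithm

**Lemma 8.** *Given feasible $x$, one can select $O(k\lambda^2D\log^2D)$ strings in polynomial time so that, whenever $\mathrm{cov}(\nu)\ge1/2$, the node $\nu$ or one of its ancestors spells a selected string.*

*Proof.* Let $h(T)$ be the largest $j\ge1$ such that every occurrence of $T$ has $n_j\ge6\lambda$, or $0$ if there is none. By Lemma 6, every occurrence has $n_{h(T)+1}<8\lambda$. Hence no occurrence has a deep node above level $h(T)+2$.

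For $1\le J\le D$, let $r(J)$ be the largest power of two dividing $J$. Define

$$
G=\sum_{J=1}^Dr(J)=O(D\log D),\qquad\theta_J=\frac{r(J)}{8G}.
$$

Call $J$ *active* for $T$ if $J\le h(T)<J+r(J)$. At most one level is active for each value of $r(J)$, so $T$ has $O(\log D)$ active levels.

**Selecting high nodes.** Each $T$ gives mass $x_T$ to every string in $\bigcup_{j\ge h(T)}\mathbf{Top}_j(T)$. Select all strings of mass at least $1/(4D)$. By (3), there are $O(k\lambda D)$ of them.

**Selecting low nodes.** Fix $J$. Each $T$ for which $J$ is active gives mass $x_T$ to each nonempty suffix that, in the reference occurrence of $T$, starts at a level-$J$ boundary and contains at most $4\lambda$ level-$J$ nodes. There are $O(\lambda)$ such suffixes.

Arrange all these strings in a forest under the prefix order. Process the forest from the leaves upward. Whenever the unspent mass in the subtree of the current string is at least $\theta_J$, mark that string and spend that mass.

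The number of marks is at most the total mass divided by $\theta_J$. Moreover, every downward path of mass at least $\theta_J$ contains a mark. Otherwise, all its mass would still be unspent when its highest vertex was processed.

For each marked string $Y$, select $\mathbf{Top}_i(Y)$ for all $i\ge J-r(J)$. Every occurrence of $Y$ has $n_J\le6\lambda$, so these sets are empty for $i\ge J+2$. Thus each mark selects $O(\lambda r(J))$ strings, which is $O(\lambda G)$ strings per unit of mass.

The total mass over all $J$ is $O(k\lambda\log D)$, so we select $O(k\lambda^2D\log^2D)$ strings. We then repeat this step with left and right interchanged.

**Correctness.** Suppose that $\mathrm{cov}(\nu)\ge1/2$. For each $T$ counted in this sum, fix an occurrence $I$ in which $\nu$ is deep. Let $\nu_T$ be the highest deep node of $I$ containing $\nu$, and let $j$ be its level. We assign $T$ to a class.

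If $j\ge h(T)$, assign it to class $j$, with threshold $1/(4D)$.

Otherwise, choose $J\in[j+1,h(T)]$ maximizing $r(J)$. Both $J-r(J)$ and $J+r(J)$ are multiples of $2r(J)$, so they lie outside this range. Hence $J$ is active and $J-r(J)\le j$. The parent of $\nu_T$ has fewer than $\lambda$ nodes of its level inside $I$ on some side. Assign $T$ to the class $(J,\text{that side})$, with threshold $\theta_J$.

The thresholds of all classes sum to at most $\frac14+2\sum_J\theta_J=\frac12$. So the $x$-values in some class sum to at least its threshold. If this is a class $j$, then the string of the level-$j$ node containing $\nu$ was selected in the first step.

By symmetry, the remaining case is a class $(J,\text{right})$. Let $\omega$ be the level-$J$ ancestor of $\nu$. Every occurrence in the class has fewer than $\lambda$ level-$J$ nodes to the right of $\omega$, and therefore at least $5\lambda$ to its left. Let $p$ be the left end of the $\lambda$-th level-$J$ node to the left of $\omega$. This position is the same for the whole class.

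For $T$ in the class, let $Y_T$ be its suffix starting at $p$. This suffix contains between $\lambda$ and $2\lambda$ level-$J$ nodes, and $p$ is the right end of a deep level-$J$ node. By Lemma 6, $Y_T$ received mass $x_T$ from $T$.

The strings $Y_T$ all start at $p$, so they lie on one downward path, from the shortest to the longest. This path has mass at least $\theta_J$. Hence some marked $Y$ occurs at $p$ and extends the shortest $Y_T$.

For that $T$, the node $\nu_T$ is deep in $Y_T$, and so also in this occurrence of $Y$. The top node of that occurrence containing $\nu_T$ has level at least $J-r(J)$. Its string was therefore selected. $\square$

*Proof of Theorem 5.* Solve the program. Let $\mathbf S$ consist of the strings from Lemma 8 and all $T$ with $y_T\ge1/8$. Then $|\mathbf S|=O(k\lambda^2D\log^2D)$, which is within the stated bound.

Tokenize each word from its root. A node spelling a string of $\mathbf S\cup\mathbf B$ becomes one token. Any other node $\nu$ that we reach has $\mathrm{cov}(\nu)<1/2$ by Lemma 8, so $z_\nu>1/2$. We split each of its $O(1)$ runs $\rho$, spelling $A^e$, into parts as follows.

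If $A^e\in\mathbf S$, we use one token. Otherwise $\mathrm{cov}(\rho)<5/8$, so $z_{\rho,0}>1/4$. Let $i\ge1$ be least such that $2^i>e$ or $A^{2^i}\notin\mathbf S$. Split the run greedily into copies of $A^{2^{i-1}},\dots,A^2$ and single children, and recurse on the single children.

This produces at most $e/2^{i-1}+\log e$ parts. If $2^i>e$, the first term is less than $2$. Otherwise $z_{\rho,i}>1/4$. So the number of parts created at $\nu$ is at most a constant times the objective terms of $\nu$ and its runs.

The total cost is therefore $O(C)$ plus a constant times the optimum of the program. Lemma 7 completes the proof. $\square$

## 5 Conclusion

We showed that the hardness of tokenization persists until the vocabulary has grown by a nearly logarithmic factor. For every fixed $\varepsilon>0$, a factor $(\log L)^{1-\varepsilon}$ does not permit ratio $L^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$, while a factor $(\log L)^{1+\varepsilon}$ permits ratio $(\log L)^{1+o(1)}$. It remains open to determine the power of $\log\log L$ at the threshold and the best ratio above it.

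**Limitations.** Theorem 1 uses an unbounded alphabet, as any hardness result for fixed $L$ must. Over two letters, our lower bound covers every constant vocabulary factor but does not reach $\log L$. Theorem 5 requires all substrings to be candidates. All results concern the worst case, and we have not evaluated the algorithm on natural text.

## A A dictatorship test with one-sided noise

Let $\Omega=\{0,\dots,N-1\}$, with addition modulo $N$, and set

$$
M=m+1,\qquad\eta=m^{-7},\qquad\delta=2^{-3m^8}.
$$

Note that $\delta^\eta=N^{-3}$. For $s=0,\dots,m$, define a permutation of $\Omega$ by

$$
\pi_s(a)=\begin{cases}a+2^s-1&\text{if }2^s\text{ divides }a,\\ a-1&\text{otherwise.}\end{cases}
$$

Thus $\pi_0$ is the identity, $\pi_m$ is the cyclic shift by $-1$, and $\pi_s(a)\ge a-1$ as integers.

Let $Pg(a)=\mathbb E_s\,g(\pi_sa)$. On $\Omega^R$, we also write $P$ for this operator applied to every coordinate, and $P_{-i}$ when coordinate $i$ is omitted.

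On $\Omega$, the operator $P$ preserves means, and $\|Pg\|_2=\|g\|_2$ forces $g\circ\pi_m=g$, so that $g$ is constant. Hence $P$ has norm at most some $\varrho=\varrho(m)\in(0,1)$ on functions of mean zero.

For $F:\Omega^R\to[0,1]$ with orthogonal (Efron–Stein) decomposition $F=\sum_{\mathbf A\subseteq[R]}F_{\mathbf A}$, define

$$
\mathrm{Inf}_i(F)=\sum_{\mathbf A\ni i}\varrho^{|\mathbf A|-1}\|F_{\mathbf A}\|_2^2.
$$

Each influence is convex in $F$ and at most $1$, and $\sum_i\mathrm{Inf}_i(F)\le1/(1-\varrho)$.

**Lemma 9.** *For every sufficiently large $m$, there is $\tau>0$, independent of $R$, such that every $F:\Omega^R\to[0,1]$ with all influences at most $\tau$ satisfies*

$$
\Pr_x\big[PF(x)\ge\delta\text{ and }PF(x+m\mathbf 1)\ge\delta\big]\ge\mathbb EF-3N^{-3}.
$$

We first compare the simultaneous shift of all coordinates with the noise. For $g:\Omega\to\mathbb R$, let $\mathcal D(g)=\sum_s\|g\circ\pi_s-g\|_2^2$. On $\Omega^R$, let $\mathcal D_i$ denote $\mathcal D$ in coordinate $i$, averaged over the other coordinates.

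**Lemma 10.** *Every $\varphi:\Omega^R\to\mathbb R$ satisfies $\mathbb E(\varphi(x+\mathbf 1)-\varphi(x))^2\le8\sum_i\mathcal D_i(\varphi)$.*

*Proof.* We begin with an inequality on $\Omega$, of the kind called a sector condition for nonreversible Markov chains:

$$
|\langle f,g\circ\pi_m-g\rangle|\le4\sqrt{\mathcal D(f)\mathcal D(g)}.\tag{4}
$$

Write $g\circ\pi_m-g=\sum_{s=1}^mg_s$, where $g_s=g\circ\pi_s-g\circ\pi_{s-1}$. The permutations $\pi_s$ and $\pi_{s-1}$ differ only on the pairs $c$ and $c'=c+2^{s-1}$ with $2^s\mid c$. On such a pair, $\pi_sc=\pi_{s-1}c'$ and $\pi_sc'=\pi_{s-1}c$. Hence

$$
\langle f,g_s\rangle=\frac1N\sum_c\big(f(c)-f(c')\big)g_s(c),
$$

$$
f(c)-f(c')=\big(f(c)-f(\pi_{s-1}c)\big)+\big(f(\pi_sc')-f(c')\big).
$$

Put $a_s=\|f\circ\pi_s-f\|_2$ and $b_s=\|g\circ\pi_s-g\|_2$. Cauchy–Schwarz gives $|\langle f,g_s\rangle|\le(a_{s-1}+a_s)(b_{s-1}+b_s)$. Summing over $s$ and applying it again proves (4).

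Now let $\Pi_i$ compose a function with $\pi_m$ in coordinate $i$. These operators commute and preserve norms. Telescoping gives

$$
\|\Pi_1\cdots\Pi_R\varphi-\varphi\|_2^2=-2\sum_i\big\langle\varphi,(\Pi_i-\mathrm{Id})\Pi_1\cdots\Pi_{i-1}\varphi\big\rangle.
$$

Since $\mathcal D_i(\Pi_1\cdots\Pi_{i-1}\varphi)=\mathcal D_i(\varphi)$, inequality (4) and Cauchy–Schwarz bound the absolute value of the $i$-th inner product by $4\mathcal D_i(\varphi)$. $\square$

*Proof of Lemma 9.* Define

$$
G=\delta+(1-\delta)F,\qquad\mu=PG,\qquad f=\mu^\eta,\qquad\varphi=\mu^{\eta/2},\qquad\Gamma=\mathbb E[f-\mu]\ge0.
$$

We show that the gain $\Gamma$ pays for shifting $f$ by $m\mathbf 1$.

Fixing $i$ and the other coordinates $x_{-i}$ gives a function $w=P_{-i}G(x_{-i},\cdot)$ from $\Omega$ to $[\delta,1]$, with $\mu(x_{-i},\cdot)=Pw$. Call $(i,x_{-i})$ *calm* if $\max w\le2\min w$. Let $\xi=\sum_i\Pr[(i,x_{-i})\text{ is not calm}]$.

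**Step 1: $\xi$ is small.** Let $T_t$ multiply each component $F_{\mathbf A}$ by $t^{|\mathbf A|}$. The General Hypercontractivity Theorem [O'D14, Chapter 10] states that $\|T_tH\|_q\le\|H\|_2$ for all $H:\Omega^R\to\mathbb R$, whenever $q>2$ and $0\le t\le(q-1)^{-1/2}N^{1/q-1/2}$. Choose $q=q(m)>2$ close enough to $2$ that $t=\sqrt\varrho$ is allowed.

The function $H_i=\sum_{\mathbf A\ni i}P_{-i}G_{\mathbf A}$ restricts to $w-\mathbb Ew$. Its $\mathbf A$-component has norm at most $\varrho^{|\mathbf A|-1}\|F_{\mathbf A}\|_2$. Therefore

$$
\|H_i\|_q^2\le\|T_{\sqrt\varrho}^{-1}H_i\|_2^2\le\mathrm{Inf}_i(F)/\varrho.
$$

If $(i,x_{-i})$ is not calm, then $|w-\mathbb Ew|>\delta/2$ at some point. By Markov's inequality,

$$
\xi\le N(2/\delta)^q\sum_i\|H_i\|_q^q\le\frac{N(2/\delta)^q\,\tau^{q/2-1}}{\varrho^{q/2}(1-\varrho)}.
$$

Choose $\tau$ so that $96m^3\xi\le N^{-3}$.

**Step 2: bounding $\sum_i\mathcal D_i(\varphi)$.** Let $v_i(x)=\mathrm{Var}_s\,w(\pi_sx_i)$. Writing the variance as a sum over pairs and keeping those that involve $\pi_0$ gives $\mathcal D(w)\le M^2\,\mathbb E_{x_i}v_i$.

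The seminorm $\sqrt{\mathcal D}$ is at most $2\sqrt m\,\|\cdot\|_2$, and $\|Pw-w\|_2\le\sqrt{m\mathcal D(w)}/M$. Hence $\mathcal D(Pw)\le9\mathcal D(w)$.

In the calm case, $Pw$ lies between $\min w$ and $2\min w$. The mean value theorem then gives

$$
\mathcal D\big((Pw)^{\eta/2}\big)\le\frac{\eta^2}4(\min w)^{\eta-2}\,\mathcal D(Pw)\le9\eta^2M^2\,\mathbb E_{x_i}\big[\mu^{\eta-2}v_i\big].\tag{5}
$$

In every case, the left side is at most $m$.

We bound $\sum_iv_i(x)$ by the entropy argument of [IMR14]. Fix $x$, and give each $(s_1,\dots,s_R)$ probability proportional to $G(\pi_{s_1}x_1,\dots,\pi_{s_R}x_R)$. This distribution has density at most $1/\mu(x)$ with respect to the uniform one, so its relative entropy is at most $\ln(1/\mu(x))$. Its marginals $p_i$ satisfy

$$
\frac{v_i(x)}{\mu(x)^2}=M\sum_s\Big(p_i(s)-\frac1M\Big)^2\le2M\,\mathrm{KL}(p_i\,\|\,\mathrm{uniform})
$$

by Pinsker's inequality. Relative entropy with respect to a product distribution is superadditive. Thus $\sum_iv_i\le2M\mu^2\ln(1/\mu)$.

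Put $z=\ln(1/\mu)\le\ln(1/\delta)$. Then $1-\mu^{1-\eta}\ge1-e^{-z/2}\ge z/(2+z)$, so

$$
\mu^\eta\ln(1/\mu)\le\big(2+\ln(1/\delta)\big)(\mu^\eta-\mu)\le3m^8(f-\mu).
$$

Averaging (5), summing over $i$ and using these two bounds yields

$$
\sum_i\mathcal D_i(\varphi)\le54\eta^2M^3m^8\,\Gamma+m\xi=O(m^{-3})\,\Gamma+m\xi.\tag{6}
$$

**Step 3: from $\varphi$ to $f$.** Let $\kappa=1/(4m)$, so that $\kappa\ge8\eta$. We claim that, for $0<a\le a'\le1$,

$$
(a')^\eta-a^\eta\le\kappa(a^\eta-a)+\frac3\kappa\big((a')^{\eta/2}-a^{\eta/2}\big)^2.\tag{7}
$$

If $a\ge1/4$, then $1-a^\eta\le4\eta(1-a)$. Hence $a^\eta-a\ge(1-a)/2$, and the first term on the right suffices.

If $a<1/4$, then $a^\eta-a\ge a^\eta/2$. With $t=(a')^{\eta/2}-a^{\eta/2}$, the left side equals $2a^{\eta/2}t+t^2\le\frac\kappa2a^\eta+\frac3\kappa t^2$. This proves (7).

Combining (7), Lemma 10 and (6), we obtain, for large $m$,

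$$
m\,\mathbb E|f(x+\mathbf 1)-f(x)|\le\frac\Gamma2+96m^2\sum_i\mathcal D_i(\varphi)\le\Big(\frac12+O(1/m)\Big)\Gamma+96m^3\xi\le\Gamma+N^{-3}.
$$

By the triangle inequality over $m$ shifts,

$$
\mathbb E\min\{f(x),f(x+m\mathbf 1)\}\ge\mathbb Ef-\Gamma-N^{-3}=\mathbb E\mu-N^{-3}\ge\mathbb EF-N^{-3}.
$$

The minimum is always at most $1$. Outside the event in the lemma, it is at most $(2\delta)^\eta\le2N^{-3}$. The lemma follows. $\square$

## B Proof of Proposition 3

A *unique game* is a multigraph, without loops or isolated vertices, in which each oriented edge $e=(u,u')$ carries a permutation $\sigma_e$ of $[R]$. Reversing an edge inverts its permutation. A labeling $\ell$ satisfies $e$ if $\ell(u')=\sigma_e(\ell(u))$. The *value* is the largest fraction of edges satisfied by a labeling.

**Unique Games Theorem** [Kho02, Ope26]**.** *For every $\zeta\in(0,1/2)$, there is $R$ such that it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

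We also use the standard fact that constant-degree expanders of every size can be built in polynomial time; see [HLW06]. Taking powers gives $d$-regular multigraphs of every size, with $d=2^{O(m^8)}$, whose nontrivial normalized eigenvalues have absolute value at most $\delta N^{-2}$.

Set $\Delta=d^2$. With $\tau$ from Lemma 9, fix

$$
0<\zeta<\min\big\{N^{-2}\Delta^{-N},\ N^{-3}\tau^2(1-\varrho)/16\big\}.
$$

These parameters, and hence $R$, depend only on $m$.

**Construction.** The vertices in $\mathbf V$ are the triples $(e,x,s)$, where $e=(u,u')$ is an oriented edge, $x\in\Omega^R$ and $s\in\{0,\dots,m\}^R$. Define $U(e,x,s)=(e,x+m\mathbf 1,s)$.

Such a triple belongs to the *cloud* $(u,x)$. Its *target* is the cloud $(u',y)$ given by $y_{\sigma_e(i)}=\pi_{s_i}(x_i)$. A cloud $(u,x)$ has $\deg(u)M^R$ members and is the target of equally many triples. So we can fix a permutation $Q$ of $\mathbf V$ that sends each triple into its target.

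Place a $d$-regular expander on every cloud. As in the zig-zag product [RVW02], an arc consists of an expander step, an application of $Q$, and another expander step. All in- and out-degrees equal $\Delta$, and the construction takes polynomial time.

**YES instance of Unique Games to YES instance of the graph problem.** Let $\ell$ satisfy at least a $1-\zeta$ fraction of the edges. Set $h=x_{\ell(u)}$ on the cloud $(u,x)$. This function takes all values equally often, and $h(Uv)\equiv h(v)+m$.

On a uniformly random arc, the triple $(e,x,s)$ to which $Q$ is applied is uniform. If $e$ is satisfied, the value of $h$ on its target is

$$
y_{\ell(u')}=\pi_{s_{\ell(u)}}(x_{\ell(u)})\ge x_{\ell(u)}-1.
$$

Hence at most a $\zeta$ fraction of the arcs are bad.

**NO instance of Unique Games to NO instance of the graph problem.** Suppose that the value is at most $\zeta$, and fix $\mathbf Z\subseteq\mathbf V$. Let $F_u(x)$ be the density of $\mathbf Z$ in the cloud $(u,x)$. Define

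$$
\bar F_u(z)=\mathbb E_{e=(u,u')}F_{u'}(z^e),\qquad\text{where }(z^e)_{\sigma_e(i)}=z_i.
$$

Draw $u$ with probability proportional to its degree. Then $\mathbb E_u\mathbb E\bar F_u=|\mathbf Z|/|\mathbf V|$.

Call $u$ *exceptional* if $\mathrm{Inf}_{i(u)}(\bar F_u)>\tau$ for some coordinate $i(u)$. We claim that this has probability less than $N^{-3}$.

Give each $u'$ the list of coordinates with influence at least $\tau/2$ in $F_{u'}$. Each list has size at most $2/(\tau(1-\varrho))$. If $u$ is exceptional, convexity shows that $\sigma_e(i(u))$ is on the list of $u'$ for at least a $\tau/2$ fraction of the edges $e=(u,u')$.

Let each vertex toss a fair coin to choose between the label $i(u)$ and a random label from its list, using an arbitrary label if the choice is unavailable. If the claim failed, the expected fraction of satisfied edges would be at least

$$
N^{-3}\cdot\frac\tau2\cdot\frac14\cdot\frac{\tau(1-\varrho)}2>\zeta,
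$$

a contradiction.

Let $A$ be the operator that averages a function over out-neighbors. Let $A_0$ be the same operator with both expander steps replaced by uniform steps within the cloud. Then $\|A-A_0\|\le2\delta N^{-2}$, and $A_0\mathbb 1_{\mathbf Z}$ equals $P\bar F_u(x)$ on the cloud $(u,x)$. Applying Lemma 9 to every nonexceptional $u$ gives

$$
\Pr_v\big[A_0\mathbb 1_{\mathbf Z}(v)\ge\delta\text{ and }A_0\mathbb 1_{\mathbf Z}(Uv)\ge\delta\big]\ge|\mathbf Z|/|\mathbf V|-4N^{-3}.
$$

The vertices with $A_0\mathbb 1_{\mathbf Z}\ge\delta$ and $A\mathbb 1_{\mathbf Z}=0$ have density at most $\|A-A_0\|^2/\delta^2\le N^{-3}$. Therefore both $v$ and $Uv$ have an out-neighbor in $\mathbf Z$ with probability at least $|\mathbf Z|/|\mathbf V|-6N^{-3}\ge|\mathbf Z|/|\mathbf V|-N^{-2}$. $\square$

## C Proof of Lemma 7

Let $I$ be an occurrence of $T$, and let $\rho$ be a run whose parent is not deep in $I$. The nodes of $\rho$ inside $I$ form a *stretch*, spelling $A^f$ say. It is *long* if $f\ge10\lambda$, and *cut* if $\rho$ extends beyond $I$.

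Let $\mathbf E(T)$ contain, over all occurrences of $T$:

- the string $A^f$ of every long stretch;
- the strings $A^{2^i}$ with $2\le2^i\le f$, for every long cut stretch.

We first show that $|\mathbf E(T)|=O(\lambda^2D)$.

**Strings of the first kind.** The middle $f-2\lambda$ nodes of a long stretch are deep. By Lemma 6, they belong to one run $\rho'$ in the reference occurrence, and the parent of $\rho'$ is not $2\lambda$-deep there. So there are $O(\lambda)$ choices of $\rho'$ per level.

If $\rho'$ has $f'$ nodes inside the reference occurrence, then $f'\ge f-2\lambda$. The same argument in the other direction gives $f\ge f'-2\lambda$. This leaves $O(\lambda)$ choices of $f$, and $O(\lambda^2D)$ strings overall.

**Strings of the second kind.** By symmetry, consider long stretches cut at the left end. Take one spelling $A^f$ at level $j$ in $I$, and another, made of copies of $A'$, at level $j'\ge j$ in an occurrence $I'$.

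By Lemma 6, the $(\lambda+1)$-th node of the first stretch is also a node of $I'$, with at most $3\lambda$ level-$j$ nodes to its left inside $I'$. The level-$j'$ node containing it therefore belongs to the run of the second stretch.

If $j'=j$, this gives $A'=A$. If $j'>j$, that level-$j'$ node contains all $f-2\lambda$ middle nodes, since they lie in one run. Hence $|A'|\ge f|A|/2$.

So each level has at most one repeated string $A$. If $f_j$ is the largest exponent at level $j$, then $\prod_j(f_j/2)\le L$, over the levels where such a stretch exists. The number of strings is at most $\sum_j\log f_j=O(D)$.

**A feasible solution.** Fix an optimal vocabulary $\mathbf S^*$ and optimal partitions of the words, whose parts we call *segments*. Let $x$ be the indicator of $\mathbf S^*$, and let $y$ be the indicator of $\bigcup_{T\in\mathbf S^*}\mathbf E(T)$. Both budgets hold. Give each $z$-variable its least feasible value.

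Consider a word with $t$ segments. A node that is deep in a segment contributes nothing to the objective, and neither do its runs. At each level, a segment meets at most $2\lambda+2$ nodes that are not deep in it. So $O(\lambda Dt)$ nodes and runs remain. Each of these nodes contributes at most $1$. A run of $e$ nodes contributes at most $2e$, and we refine this bound in two cases.

Suppose that a remaining run lies inside one segment. Then either $e<10\lambda$, or it is a long stretch and contributes nothing. These runs contribute $O(\lambda^2Dt)$ in total.

Suppose instead that it meets $p\ge2$ segments. At most $p-1$ of its nodes are split by segment boundaries, so it has a cut stretch with $f\ge e/p-1$ nodes. If this stretch is not long, then $e=O(\lambda p)$. If it is long, then $z_{\rho,i}=0$ whenever $2\le2^i\le f$, and the other terms with $i\ge1$ sum to at most $2e/f=O(p)$. Either way, the run contributes $O(\lambda p)+\log e$.

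At each level, the values $p$ of these runs sum to at most $2t$. The runs that contain a fixed segment boundary in their interior are nested, so the product of their exponents is at most $L$. Hence the terms $\log e$ sum to at most $t\log L$.

The word therefore contributes $O(\lambda^2Dt)$. Weighting by the counts and summing over the words proves the lemma. $\square$
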